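\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\e}{\varepsilon}
\newcommand{\X}{\mathbf X}
\newcommand{\U}{\mathbf U}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cV}{\mathcal V}
\newcommand{\sB}{\mathscr B}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Small-noise Limits of Time-inconsistent Risk-sensitive Equilibria\\ on Locally Compact State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
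Mei proved that, on a countable state space, time-inconsistent risk-sensitive equilibria converge along subsequences to equilibria of the small-noise limit problem, and asked what happens on $\R^d$. We show that the statement fails on $\R$ with Gaussian noise, and we find its replacement on locally compact spaces. We assume continuous costs, Lyapunov growth bounds and a continuous rate function. If the transition densities have locally uniform logarithmic asymptotics, then exact and asymptotic equilibria converge along subsequences to \emph{max-plus equilibria}. If the reference measure is also nonatomic, every max-plus equilibrium is a limit of asymptotic equilibria. Both statements extend to an infinite horizon with compact actions and uniformly summable costs. For a finite horizon and finite-dimensional actions, almost every perturbation of the costs in an explicit finite-dimensional family restores convergence to an ordinary equilibrium, with no subsequences needed.
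\end{abstract}

\section{Introduction}

In a Markov decision process (MDP), a controller observes a state, picks an action, pays a cost and moves to a random new state. The risk-sensitive criterion of Howard and Matheson \cite{HM} evaluates the total cost $\mathcal J$ by $\e\log\E\exp(\mathcal J/\e)$. Suppose that the transitions satisfy a large deviation principle with the same parameter $\e$. Then $\e\to0^+$ leads to a worst-case criterion in which each unlikely transition is penalized by its rate; see \cite{FS}.

If the costs depend on the date at which they are evaluated, an optimal plan may later be abandoned. Following Strotz \cite{St}, one regards the dates as players and looks for an equilibrium; see also \cite{BM}. Mei \cite{Mei} combined this idea with the small-noise limit. For a countable state space and a finite horizon, \cite[Theorem 4.3]{Mei} states that $\e$-equilibria have pointwise convergent subsequences, that their limits are equilibria of the limit problem, and that the costs converge. The last section of that paper asks for similar results on spaces such as $\R^d$.

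The later work known to us does not treat this limit. Bayraktar and Han \cite{BH} prove existence of equilibria on Borel spaces for a fixed transition kernel. The papers \cite{BHWZ,CW} let an entropy regularization vanish, and Desmettre \cite{De} lets the time step vanish for uniformly elliptic diffusions.

The difficulty on $\R^d$ is that a player may use an action on a set of states of measure $e^{-k/\e}$. The set disappears in the limit, but earlier players still take it into account, with penalty $k$. The limiting policy must therefore record $k$.

\medskip
We now describe the model. The state space $\X$ and the action space $\U$ are locally compact separable metric spaces. The horizon $T$ is finite unless stated otherwise, and $1\le\tau\le t\le T$. The parameter $\e$ lies in $(0,\e_0]$, where $\e_0\le1$. Transitions are given by Borel kernels $q_t^\e(dz;x,u)$. A \emph{policy} $\pi=(\pi_t)$ consists of Borel maps $\pi_t:\X\to\U$. Given costs $f_{\tau,t}$ and $g_\tau$, player $\tau$ evaluates $\pi$ from date $t$ on by
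\begin{equation}\label{cost}
J^\e_{\tau,t}(x;\pi)=\e\log\E^{\e,\pi}_{t,x}\exp\Big[\e^{-1}\Big(\sum_{s=t}^Tf_{\tau,s}(X_s,\pi_s(X_s))+g_\tau(X_{T+1})\Big)\Big].
\end{equation}
Let $Q^\e_{\tau,t}(x,u;\pi)$ be the same quantity when the action at date $t$ is replaced by $u$, and let $V^\e_t=J^\e_{t,t}$. As in \cite{Mei}, the limit costs $J_{\tau,t}$, $Q_{\tau,t}$ and $V_t$ are the upper limits as $\e\to0^+$ with $\pi$ fixed. Along a sequence $(\e_n,\pi^n)$ we write $J^n$, $Q^n$ and $V^n$.

\begin{definition}
(1) A policy $\pi$ is an \emph{$\e$-equilibrium} if $\pi_t(x)$ minimizes $Q^\e_{t,t}(x,\cdot\,;\pi)$ for all $t$ and $x$. It is a \emph{limit equilibrium} if the same holds with $Q_{t,t}$.

(2) A sequence $(\e_n,\pi^n)$ with $\e_n\to0^+$ is an \emph{asymptotic equilibrium} if for each $t$ there are $\delta_n\to0$ such that, for large $n$,
\begin{equation}\label{asym}
V^n_t(x)\le Q^n_{t,t}(x,u)+\delta_n\cV(x)\qquad\text{for all }x,u.
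\end{equation}
Here $\cV$ is the Lyapunov function of Assumption (A) below.
\end{definition}

Part (1) is the definition in \cite{Mei}. Every sequence of $\e_n$-equilibria with $\e_n\to0^+$ is an asymptotic equilibrium.

Our standing Assumptions (A)--(C) are versions of those in \cite{Mei}, with continuous costs and a continuous rate function. Assumption (D) asks for locally uniform logarithmic asymptotics of the densities with respect to a reference measure $m$. It is automatic on a discrete space, and it holds for nondegenerate Gaussian noise. The results are as follows.

\begin{enumerate}
\item The conclusion of Mei's theorem is false on $\R$, even with Gaussian noise, bounded smooth costs and $T=2$ (Example \ref{ex:fail}).
\item Under (A)--(D), every asymptotic equilibrium has a subsequence that converges, together with its values, to a max-plus equilibrium. If $m$ is nonatomic, every max-plus equilibrium is such a limit. This is our main result, Theorem \ref{main}. It contains the countable case (Corollary \ref{discrete}). It extends to $T=\infty$ for compact $\U$ and uniformly summable costs (Corollary \ref{infinite}).
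\item Under (A)--(C), we characterize uniqueness of the max-plus equilibrium and show that it forces convergence of the values to those of the limit equilibria (Theorem \ref{regular}). For $\U\subset\R^k$, uniqueness holds after almost every perturbation of the costs in a family with $k+1$ parameters per date (Theorem \ref{generic}). The finite horizon is needed here (Example \ref{ex:inf}).
\item On $\R^d$, with finitely many actions, locally Lipschitz semialgebraic data and at most polynomial prefactors in the densities, the error for almost every such perturbation is locally $O(\e\log(1/\e))$ (Theorem \ref{rate}). This order is sharp.
\end{enumerate}

Several tools are borrowed. Representing a policy by a measure on $\X\times\U$ is the device of distributional strategies \cite{MW}. Viewing rate functions as max-plus probabilities is classical \cite{Pu}, and games with max-plus mixing or payoffs appear in \cite{AGM,Ra}. The use of approximate equilibria to obtain a converse follows the pattern of \cite{FL}. Theorem \ref{generic} belongs to the tradition of generic well-posedness and minimal set-valued maps \cite{CKR}.

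Section \ref{sec:pre} contains the assumptions and basic estimates. Section \ref{sec:eq} constructs the equilibria, and Section \ref{sec:conv} proves the convergence theorems. Examples and remarks follow in Sections \ref{sec:ex} and \ref{sec:end}.

\section{Preliminary Results}\label{sec:pre}

\subsection{Large Deviation Principle}

Let $Y$ be a locally compact separable metric space and let $\e_n\to0^+$. Let $\mu_n$ be Borel measures on $Y$ with $\sup_n\mu_n(C)<\infty$ for each compact $C$. For a lower semicontinuous $K:Y\to[0,\infty]$, write $\mu_n\Rightarrow K$ if
\[
\liminf_n\e_n\log\mu_n(O)\ge-\inf_OK,\qquad \limsup_n\e_n\log\mu_n(C)\le-\inf_CK
\]
for all open $O$ and compact $C$. This is the weak large deviation principle. The next lemma is standard (compare \cite[Chapter 4]{DZ} and \cite{Pu}); we prove the form that we use.

\begin{lemma}\label{ldp}
{\rm(1)} Some subsequence satisfies $\mu_n\Rightarrow K$ for some $K$.

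{\rm(2)} Let $\mu_n\Rightarrow K$. Let $G_n\ge0$ be Borel functions that vanish outside one compact set $C$ and converge uniformly to a continuous $G$. Then $\big(\int G_n^{1/\e_n}d\mu_n\big)^{\e_n}\to\sup_YGe^{-K}$.
\end{lemma}

\begin{proof}
(1) Choose a subsequence along which $\ell(O)=-\lim\e_n\log\mu_n(O)\in[0,\infty]$ exists for every $O$ in a countable base of relatively compact open sets. Put $K(y)=\sup\{\ell(O):y\in O\}$. Lower semicontinuity and the lower bound are immediate. If $k<\inf_CK$, then $C$ is covered by finitely many basic sets with $\ell(O)>k$, which gives the upper bound.

(2) By Minkowski's inequality, replacing $G_n$ by $G$ causes an error of at most $\|G_n-G\|_\infty\mu_n(C)^{\e_n}\to0$. For the lower bound use the open sets $\{G>G(y)-\eta\}$. For the upper bound use the finitely many nonempty compact sets $C\cap\{j\eta\le G\le(j+1)\eta\}$, $j\ge0$. Then let $\eta\downarrow0$.
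\end{proof}

\subsection{Preliminary Lemmas}

Put $\Lambda^\e_t(x,u;h)=\e\log\int e^{h(z)/\e}q^\e_t(dz;x,u)$. Functions are taken to be Borel whenever they are integrated. With $J^\e_{\tau,T+1}=g_\tau$, the Markov property gives
\begin{equation}\label{rec}
Q^\e_{\tau,t}(x,u)=f_{\tau,t}(x,u)+\Lambda^\e_t(x,u;J^\e_{\tau,t+1}),\qquad J^\e_{\tau,t}(x)=Q^\e_{\tau,t}(x,\pi_t(x)).
\end{equation}

\noindent\textbf{Assumption (A).}

(A1) There are a continuous $\cV:\X\to[1,\infty)$ with compact sublevel sets and a $\lambda_0>0$ such that $\Lambda^*_t(x,u;\lambda):=\sup_\e\Lambda^\e_t(x,u;\lambda\cV)$ is locally bounded on $\X\times\U$ for $\lambda=\lambda_0$.

(A2) There is a continuous $I_t:\X\times\X\times\U\to[0,\infty]$ such that, for $h\in C_b(\X)$ and $(\e_n,x_n,u_n)\to(0,x,u)$,
\[
\Lambda_t^{\e_n}(x_n,u_n;h)\to\Lambda^0_t(x,u;h):=\sup_z\,[h(z)-I_t(z;x,u)].
\]

(A3) The map $u\mapsto q^\e_t(E;x,u)$ is continuous for every Borel set $E$.

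\medskip
Condition (A3) is used only to construct $\e$-equilibria. We use the formula for $\Lambda^0_t$ for arbitrary $h$. Applying (A2) to $0$ and to $\min\{\lambda\cV,R\}$ gives $\Lambda^0_t(\cdot\,;0)=0$ and $\Lambda^0_t(\cdot\,;\lambda\cV)\le\Lambda^*_t(\cdot\,;\lambda)$. All the operators $\Lambda^\e_t$, $\e\ge0$, are monotone and commute with adding constants.

Let $\sB$ be the class of sequences $(h_n)$ of functions on $\X$ with the following property: for each $\lambda>0$ there is $c$ such that $-c\le h_n\le\lambda\cV+c$ for all large $n$. Let $B_\cV$ be the class of functions whose constant sequence is in $\sB$. As in \cite{Mei}, put $w(h,h')=\sup_\X|h-h'|/\cV$. Then
\begin{equation}\label{wconv}
(h_n)\in\sB,\quad h\in B_\cV,\quad h_n\to h\text{ locally uniformly}\quad\Longrightarrow\quad w(h_n,h)\to0.
\end{equation}
Indeed, for each $\lambda$ we eventually have $|h_n-h|\le\lambda\cV+c$, and this is at most $2\lambda\cV$ outside a compact set.

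Write $h|C'$ for the function equal to $h$ on $C'$ and to $-\infty$ elsewhere.

\begin{lemma}\label{trunc}
Assume {\rm(A)}. Let $(h_n)\in\sB$ and $\e_n\in[0,\e_0]$, and let $C\subset\X\times\U$ be compact. There is a compact $C'\subset\X$ such that, for large $n$,
\[
0\le\Lambda_t^{\e_n}(\cdot\,;h_n)-\Lambda_t^{\e_n}(\cdot\,;h_n|C')\le\e_n\log2\qquad\text{on }C.
\]
Moreover, $\Lambda^0_t(\cdot\,;h)$ is continuous for every $h\in B_\cV$, and the convergence in {\rm(A2)} holds for every continuous $h\in B_\cV$.
\end{lemma}

\begin{proof}
For large $n$ we have $-c\le h_n\le\lambda_0\cV/2+c$. With $C'=\{\cV\le r\}$ and $r$ large,
\[
\Lambda_t^{\e_n}\big(\cdot\,;h_n|(\X\setminus C')\big)\le\Lambda_t^*(\cdot\,;\lambda_0)+c-\lambda_0r/2\le-c-1\le\Lambda_t^{\e_n}(\cdot\,;h_n)-1\quad\text{on }C.
\]
So $\X\setminus C'$ carries at most half of the integral if $\e_n>0$, and does not affect the supremum if $\e_n=0$.

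For $h\in B_\cV$ it follows that $\exp\Lambda^0_t(x,u;h)=\sup_{z\in C'}e^{h(z)}e^{-I_t(z;x,u)}$ on $C$. This is continuous, because $h$ is bounded on $C'$ and $e^{-I_t}$ is uniformly continuous on $C'\times C$. For the last claim, apply (A2) to $\min\{h,\max_{C'}h\}$, which lies between $h|C'$ and $h$.
\end{proof}

Call a subset of $\X\times\U$ \emph{proper} if its intersection with $C\times\U$ is compact for every compact $C$. Call a function \emph{coercive} if its sublevel sets are proper. If $F$ is continuous and coercive and $W\subset\U$ is closed and nonempty, then $x\mapsto\min_WF(x,\cdot)$ is continuous. The graph of $x\mapsto\argmin F(x,\cdot)$ is then closed and proper.

\medskip
\noindent\textbf{Assumption (B).} All $f_{\tau,t}$ and $g_\tau$ are continuous and bounded below, $g_\tau\in B_\cV$, and $f_{t,t}$ is coercive. There is $u_0\in\U$ with $f_{t,t}(\cdot,u_0)\in B_\cV$.

\medskip
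\noindent\textbf{Assumption (C).} For all $\tau\le t$, the quantity
\[
\kappa(\lambda)=\limsup_{\cV(x)\to\infty}\frac1{\cV(x)}\sup\big\{f_{\tau,t}(x,u)+\Lambda^*_t(x,u;\lambda):f_{t,t}(x,u)\le\lambda\cV(x)\big\}
\]
tends to $0$ as $\lambda\downarrow0$. If $\X$ is compact, we put $\kappa=0$.

\medskip
Let $N_n$ be set-valued maps from $\X$ to $\U$ with nonempty values. We call $(N_n)$ \emph{$t$-moderate} if the functions $x\mapsto\sup_{N_n(x)}f_{t,t}(x,\cdot)$ form a sequence in $\sB$. The term also applies to single-valued maps, and to one map viewed as a constant sequence.

\begin{lemma}\label{growth}
Assume {\rm(A)--(C)}. Let $(h_n)\in\sB$, $\e_n\in[0,\e_0]$ and $F^n_\tau=f_{\tau,t}+\Lambda^{\e_n}_t(\cdot\,;h_n)$.

{\rm(1)} If $(N_n)$ is $t$-moderate, then the graphs $\Gr N_n$ eventually lie in one proper set, and the functions $x\mapsto\sup_{N_n(x)}F^n_\tau(x,\cdot)$ form a sequence in $\sB$.

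{\rm(2)} If $\delta_n\to0$ and eventually $F^n_t(x,u)\le F^n_t(x,u_0)+\delta_n\cV(x)$ on $\Gr N_n$, then $(N_n)$ is $t$-moderate.
\end{lemma}

\begin{proof}
(1) Fix a small $\lambda>0$. For some $c$ and large $n$, we have $h_n\le\lambda\cV+c$, and $\Gr N_n$ lies in the proper set $\{f_{t,t}\le\lambda\cV/2+c\}$. Also $F^n_\tau\le f_{\tau,t}+\Lambda_t^*(\cdot\,;\lambda)+c$. On that proper set, (C) bounds the right side by $(\kappa(\lambda)+\lambda)\cV+c$ outside a compact set of states. Over this compact set it is bounded by (A1). The lower bound is clear.

(2) By (B), the constant map $u_0$ is $t$-moderate, so $(F^n_t(\cdot,u_0))\in\sB$ by (1). Now use $f_{t,t}\le F^n_t+c$.
\end{proof}

\noindent\textbf{Assumption (D).} There is a locally finite Borel measure $m$ on $\X$ with full support such that $q^\e_t(dz;x,u)=p^\e_t(z;x,u)\,m(dz)$, and the powers $(p^\e_t)^\e$ converge to $e^{-I_t}$ locally uniformly as $\e\to0^+$.

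\begin{remark}\label{rem:mei}
For countable discrete $\X$, Assumptions (A)--(D) follow from those of \cite{Mei} together with three properties used in the proofs there: the bound in (A1) is locally uniform in $u$, each $f_{\tau,t}$ is continuous in $u$, and each $f_{\tau,t}$ is bounded below.

Only (D) and the continuity of $I_t$ need an argument. Take $m$ to be counting measure and test the convergence in (A2) with $h=R\mathbf 1_{\{z\}}$. This gives
\[
\big(R+\e_n\log q_t^{\e_n}(\{z\};x,u_n)\big)^+\to\big(R-I_t(z;x,u)\big)^+
\]
for all $R>0$ and $u_n\to u$, which implies both properties.
\end{remark}

\section{Time-inconsistent Equilibria}\label{sec:eq}

\subsection{Max-plus Policies}

Assume (A)--(C). A \emph{max-plus rule} at date $t$ is a lower semicontinuous $K_t:\X\times\U\to[0,\infty]$ such that $\min_uK_t(x,u)=0$ for every $x$, and $x\mapsto\{u:K_t(x,u)<\infty\}$ is $t$-moderate. A \emph{max-plus policy} is a family $K=(K_t)$ of such rules. Its costs are defined by $\Theta^K_{\tau,T+1}=g_\tau$ and
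\begin{equation}\label{maxrec}
\begin{aligned}
Q^K_{\tau,t}(x,u)&=f_{\tau,t}(x,u)+\sup_z\,[\Theta^K_{\tau,t+1}(z)-I_t(z;x,u)],\\
\Theta^K_{\tau,t}(x)&=\sup_u\,[Q^K_{\tau,t}(x,u)-K_t(x,u)].
\end{aligned}
\end{equation}
By Lemmas \ref{trunc} and \ref{growth} and backward induction, $\Theta^K_{\tau,t}\in B_\cV$, each $Q^K_{\tau,t}$ is continuous, and $Q^K_{t,t}$ is coercive. Put
\[
V^K_t(x)=\min_uQ^K_{t,t}(x,u),\qquad M^K_t(x)=\argmin_uQ^K_{t,t}(x,u).
\]
Then $V^K_t\in B_\cV$ is continuous, and $M^K_t$ is $t$-moderate with closed proper graph. Note that $Q^K_{\tau,t}$ and $M^K_t$ depend only on the rules after date $t$.

\begin{definition}
A max-plus policy $K$ is a \emph{max-plus equilibrium} if $K_t(x,u)<\infty$ implies $u\in M^K_t(x)$, for all $t,x,u$.
\end{definition}

In that case $\Theta^K_{t,t}=V^K_t$. Thus the finite values of $K_t$ do not matter to player $t$, but they may matter to earlier players.

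The \emph{graph measure} of $\pi_t$ is the image of $m$ under $x\mapsto(x,\pi_t(x))$. We write $\mu^n_t$ for the graph measure of $\pi^n_t$.

\begin{lemma}\label{costs}
Assume {\rm(A)--(D)}. Fix $t$ and let $\e_n\to0^+$. Suppose that, for each $s>t$, $(\pi^n_s)$ is $s$-moderate and $\mu^n_s\Rightarrow K_s$. Then each $K_s$ is a max-plus rule, and $Q^n_{\tau,t}\to Q^K_{\tau,t}$ locally uniformly.
\end{lemma}

\begin{proof}
For each $\lambda>0$, some open set $\{f_{s,s}>\lambda\cV+c\}$ is eventually $\mu^n_s$-null. So $K_s=\infty$ there, which gives moderation. Let $B_j$ be compact neighbourhoods shrinking to $x$. By Lemma \ref{growth}, there is a compact $L\subset\U$ with $\mu_s^n(B_j\times L)=m(B_j)>0$ for large $n$. Hence $\inf_{B_j\times L}K_s=0$. By compactness and lower semicontinuity, $K_s(x,\cdot)$ has a zero.

We prove the convergence by backward induction. For $t=T$ it follows from Lemma \ref{trunc}. Let $t<T$ and $(x_n,u_n)\to(x,u)$. Put $h_n=J^n_{\tau,t+1}$ and $h=\Theta^K_{\tau,t+1}$. Repeated use of Lemma \ref{growth} gives $(h_n)\in\sB$. Choose $C'$ as in Lemma \ref{trunc}, both for $(h_n)$ and for $h$ with $\e=0$.

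Take a continuous compactly supported $\chi:\X\times\U\to[0,1]$ that equals $1$ at all points over $C'$ of $\{K_{t+1}<\infty\}$ and of $\Gr\pi^n_{t+1}$, $n$ large. Put
\[
G_n(z,v)=\chi(z,v)\,\exp\big(Q^n_{\tau,t+1}(z,v)\big)\,p^{\e_n}_t(z;x_n,u_n)^{\e_n}.
\]
By induction and (D), $G_n\to G=\chi\exp\big(Q^K_{\tau,t+1}-I_t(\cdot\,;x,u)\big)$ uniformly. The choice of $\chi$ gives
\[
\Lambda_t^{\e_n}(x_n,u_n;h_n|C')\le\e_n\log\int G_n^{1/\e_n}d\mu^n_{t+1}\le\Lambda_t^{\e_n}(x_n,u_n;h_n),
\]
\[
\Lambda_t^0(x,u;h|C')\le\log\sup Ge^{-K_{t+1}}\le\Lambda_t^0(x,u;h).
\]
Lemmas \ref{ldp}(2) and \ref{trunc} now yield $\Lambda_t^{\e_n}(x_n,u_n;h_n)\to\Lambda_t^0(x,u;h)$. Since $(x_n,u_n)$ was an arbitrary convergent sequence, the convergence is locally uniform.
\end{proof}

\subsection{Existence}

We use Rieder's selection theorem \cite[Theorem 4.1 and Corollary 4.3]{Ri}, in the form of \cite[Lemma 3.1]{BH}. Let $D\subset\X\times\U$ be Borel with nonempty sections $D_x$, and let $F:D\to\R$ be Borel. If all the sets $\{u\in D_x:F(x,u)\le r\}$ are compact, then some Borel map selects a minimizer of $F(x,\cdot)$ on $D_x$ for each $x$.

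\begin{theorem}\label{exist}
Assume {\rm(A)--(C)}.

{\rm(1)} An $\e$-equilibrium exists for each $\e$.

{\rm(2)} There is a max-plus equilibrium $\bar K$ such that $\bar K_t=0$ on $\Gr M^{\bar K}_t$ for all $t$.

{\rm(3)} If {\rm(D)} holds, limit equilibria exist. For each limit equilibrium $\pi$ there is a max-plus equilibrium $K^\pi$, with values in $\{0,\infty\}$, such that $Q_{\tau,t}(\cdot\,;\pi)=Q^{K^\pi}_{\tau,t}$.
\end{theorem}

\begin{proof}
(1) This is the backward construction of \cite{Mei,BH}. Suppose that the functions $J^\e_{\tau,t+1}$ are Borel and belong to $B_\cV$. Then $Q^\e_{t,t}$ is finite and Borel. It is lower semicontinuous in $u$ by (A3) and monotone convergence, and it has compact sublevel sets in $u$ by (B). Select a Borel minimizer $\pi_t$. Lemma \ref{growth} gives $J^\e_{\tau,t}\in B_\cV$.

(2) Going backward, let $\bar K_t$ be $0$ on the closed set $\Gr M^{\bar K}_t$ and $\infty$ elsewhere.

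(3) Let $K^\pi_s$ be $0$ on the support of the graph measure of $\pi_s$ and $\infty$ elsewhere. The constant sequence of these measures converges to $K^\pi_s$ for any $\e_n\to0^+$. So, if $\pi_s$ is $s$-moderate for $s>t$, Lemma \ref{costs} gives
\begin{equation}\label{pure}
Q_{\tau,t}(\cdot\,;\pi)=Q^{K^\pi}_{\tau,t}.
\end{equation}
Optimality at date $t$ then means that $\pi_t$ is a Borel selection of $M^{K^\pi}_t$. Such selections exist and are $t$-moderate. Their graph measures are supported in the closed set $\Gr M^{K^\pi}_t$. Backward induction completes the proof.
\end{proof}

We write $\bar Q$, $\bar\Theta$, $\bar V$ and $\bar M$ for the objects associated with $\bar K$.

\section{Convergence of the $\e$-equilibria}\label{sec:conv}

Under (A)--(C), Lemma \ref{growth} and backward induction show that, in every asymptotic equilibrium, $(\pi^n_t)$ is $t$-moderate and $(J^n_{\tau,t})\in\sB$. We use this throughout the section.

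\subsection{The Set of All Limits}

\begin{lemma}\label{step}
Assume {\rm(A)--(C)}. Fix $t$ and a max-plus policy $K$. Suppose that $(\pi^n_t)$ is $t$-moderate, $(J^n_{t,t+1})\in\sB$, and $Q^n_{t,t}\to Q^K_{t,t}$ locally uniformly. Then \eqref{asym} holds for some $\delta_n\to0$ and all large $n$ if and only if
\begin{equation}\label{cluster}
\text{every cluster point of every sequence }(x_n,\pi^n_t(x_n))\text{ lies in }\Gr M^K_t.
\end{equation}
In that case $w(V^n_t,V^K_t)\to0$.
\end{lemma}

\begin{proof}
Passing to the limit in \eqref{asym} gives \eqref{cluster}. Conversely, assume \eqref{cluster}. Over a compact set of states, the actions $\pi_t^n(x)$ eventually lie in one compact set. Hence $V^n_t\to V^K_t$ locally uniformly, and in $w$ by Lemma \ref{growth} and \eqref{wconv}.

The functions $v_n=\inf_uQ^n_{t,t}(\cdot,u)\le V^n_t$ also form a sequence in $\sB$. Since $Q^n_{t,t}\ge f_{t,t}-c$, over a compact set of states this infimum may be restricted to one compact set of actions. So $v_n\to V^K_t$ locally uniformly, and in $w$. Take $\delta_n=w(V^n_t,v_n)$.
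\end{proof}

\begin{theorem}\label{main}
Assume {\rm(A)--(D)}.

{\rm(1)} Every asymptotic equilibrium has a subsequence along which $\mu^n_t\Rightarrow K_t$ for all $t$, for some $K$. Along any such subsequence, $K$ is a max-plus equilibrium and
\[
Q^n_{\tau,t}\to Q^K_{\tau,t}\ \text{ locally uniformly},\qquad w(V^n_t,V^K_t)\to0.
\]

{\rm(2)} Let $m$ be nonatomic. For every max-plus equilibrium $K$ and every sequence $\e_n\to0^+$, there is an asymptotic equilibrium $(\e_n,\pi^n)$ with $\mu^n_t\Rightarrow K_t$ for all $t$.
\end{theorem}

\begin{proof}
(1) Lemma \ref{ldp} gives the subsequence. Lemmas \ref{costs} and \ref{step} give the convergence and \eqref{cluster}. A point outside $\Gr M^K_t$ has a compact neighbourhood disjoint from that graph. By \eqref{cluster}, this neighbourhood misses $\Gr\pi^n_t$ for large $n$. So $K_t=\infty$ at the point.

(2) Fix $t$. We start from a Borel map $\pi^0$ with $K_t(x,\pi^0(x))=0$, given by the selection theorem, and change it on exponentially small sets.

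Let $(x_i,v_i,k_i)_{i\ge1}$ be dense in $\{(x,v,k):K_t(x,v)<k<\infty\}$. For $i\le j$, choose an open neighbourhood $B_{ij}$ of $x_i$, of diameter less than $1/j$, on which
\begin{equation}\label{local}
f_{t,t}(\cdot,v_i)\le f_{t,t}(x_i,v_i)+1,\qquad\cV\ge\cV(x_i)-1.
\end{equation}
Since $m$ is nonatomic with full support, for each $j$ there are disjoint Borel sets $A_{ij}\subset B_{ij}$, $i\le j$, of positive measure. All $k_i$ are positive. So we can let $j_n\to\infty$ so slowly that $\e_n\log j_n\to0$ and, for large $n$, $e^{-k_i/\e_n}\le m(A_{ij_n})$ for all $i\le j_n$. For these $n$ and $i$, choose Borel sets
\[
A^n_i\subset A_{ij_n}\qquad\text{with}\qquad m(A^n_i)=e^{-k_i/\e_n}.
\]
Let $\pi^n_t=v_i$ on $A^n_i$, and $\pi^n_t=\pi^0$ elsewhere. By \eqref{local} and the moderation of $K_t$, this sequence is $t$-moderate.

Let $O$ be open and $k>\inf_OK_t$. Some $i$ has $(x_i,v_i)\in O$ and $k_i<k$. For large $n$ we have $A^n_i\times\{v_i\}\subset O$, so $\mu^n_t(O)\ge e^{-k/\e_n}$.

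Let $C$ be compact. The upper bound is trivial if $\inf_CK_t=0$, so let $0<k<\inf_CK_t$. The graph of $\pi^0$ misses $C$. For large $n$, the open set $\{K_t>k\}$ contains the $1/j_n$-neighbourhood of $C$. Then $A^n_i\times\{v_i\}$ can meet $C$ only if $k_i>k$, so $\mu^n_t(C)\le j_ne^{-k/\e_n}$. This proves $\mu^n_t\Rightarrow K_t$.

Carry out the construction for every $t$. Lemma \ref{costs} gives $Q^n_{t,t}\to Q^K_{t,t}$ locally uniformly, and Lemma \ref{growth} gives $(J^n_{t,t+1})\in\sB$. Each point of $\Gr\pi^n_t$ is within $1/j_n$ of $\{K_t<\infty\}\subset\Gr M^K_t$. Thus \eqref{cluster} holds, and Lemma \ref{step} gives \eqref{asym}.
\end{proof}

By Remark \ref{rem:mei}, the next statement recovers \cite[Theorem 4.3]{Mei}.

\begin{corollary}\label{discrete}
Let $\X$ be discrete. In Theorem \ref{main}(1), $\pi^n$ converges pointwise to a limit equilibrium $\pi$, and $w(J^n_{\tau,t},J_{\tau,t}(\cdot\,;\pi))\to0$.
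\end{corollary}

\begin{proof}
Suppose that $K_t(x,v)<\infty$. For every open $W\ni v$, the open set $\{x\}\times W$ has positive $\mu^n_t$-measure for all large $n$. So $\pi^n_t(x)\to v$. Hence $\pi^n$ converges to some $\pi$, and $K=K^\pi$. Now use \eqref{pure}, \eqref{rec} and \eqref{wconv}.
\end{proof}

\begin{corollary}\label{infinite}
Let $T=\infty$, with no terminal cost. Suppose that $\U$ is compact, that $\sum_{t\ge\tau}\|f_{\tau,t}\|_\infty<\infty$ for each $\tau$, and that {\rm(A)--(D)} hold at every date. Define $Q^K$ as the limit of the finite-horizon costs. Then Theorem \ref{main} remains true, and max-plus equilibria exist.
\end{corollary}

\begin{proof}
The operations in \eqref{rec} and \eqref{maxrec} are monotone and commute with constants. So deleting the costs after date $N$ changes $Q^\e_{\tau,t}$ or $Q^K_{\tau,t}$ by at most $\sum_{s>N}\|f_{\tau,s}\|_\infty$, uniformly in $\e$ and in the policy. Hence $Q^K$ is well defined, is continuous and satisfies \eqref{maxrec}, and Lemma \ref{costs} extends to $T=\infty$.

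All growth conditions on policies and costs are now automatic. The proofs of Lemma \ref{step} and Theorem \ref{main} treat one date at a time, and the subsequence is chosen diagonally.

Finally, take an $\e_n$-equilibrium for horizon $n$ and extend it arbitrarily. It satisfies \eqref{asym} with $\delta_n=2\sum_{s>n}\|f_{t,s}\|_\infty$. Part (1) of the theorem then gives a max-plus equilibrium.
\end{proof}

\subsection{Convergence to Ordinary Equilibria}

From now on $T<\infty$, and (D) is not assumed unless stated. Call the model \emph{regular} if, for every $t$,
\begin{equation}\label{R}
\text{every open rectangle }B\times W\text{ that meets }\Gr\bar M_t\text{ contains }\{x\}\times\bar M_t(x)\text{ for some }x.
\end{equation}
In set-valued analysis, such an $\bar M_t$ is called a minimal usco map. The condition allows ties between actions and discontinuous policies.

\begin{lemma}\label{regcosts}
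Assume {\rm(A)--(C)} and regularity. Fix $t$ and let $\e_n\to0^+$. Suppose that, for each $s>t$, $(\pi^n_s)$ is $s$-moderate and satisfies \eqref{cluster} with $\bar M_s$. Then $Q^n_{\tau,t}\to\bar Q_{\tau,t}$ locally uniformly.
\end{lemma}

\begin{proof}
We use backward induction; the case $t=T$ is Lemma \ref{trunc}. Let $(x_n,u_n)\to(x,u)$ and $\eta>0$. Put
\[
h_n=J^n_{\tau,t+1},\qquad F=\bar Q_{\tau,t+1},\qquad M=\bar M_{t+1},\qquad I=I_t(\cdot\,;x,u).
\]
We must show that $\Lambda^{\e_n}_t(x_n,u_n;h_n)\to\ell:=\sup_{(z,v)\in\Gr M}[F(z,v)-I(z)]$. We have $(h_n)\in\sB$. By induction, moderation and \eqref{cluster}, whenever $z_n\to z$ along a subsequence,
\begin{equation}\label{sandwich}
\min_{M(z)}F(z,\cdot)\le\liminf h_n(z_n)\le\limsup h_n(z_n)\le\max_{M(z)}F(z,\cdot).
\end{equation}

\emph{Upper bound.} Take $C'$ from Lemma \ref{trunc}, and $R$ such that eventually $h_n\le R$ on $C'$. By \eqref{sandwich}, compactness and the continuity of $I$, eventually $h_n\le\ell+\eta+I$ on $C'$. So $h_n|C'\le\varphi:=\min\{\ell+\eta+I,R\}\in C_b(\X)$. By (A2), the upper limit is at most $\Lambda^0_t(x,u;\varphi)\le\ell+\eta$.

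\emph{Lower bound.} The open set $\{(z,v):F(z,v)-I(z)>\ell-\eta\}$ meets $\Gr M$. By \eqref{R}, it contains $\{z'\}\times M(z')$ for some $z'$. Put $\gamma=\ell-\eta+I(z')$, so that $\min_{M(z')}F(z',\cdot)>\gamma$. By \eqref{sandwich}, there is a neighbourhood of $z'$ on which $h_n\ge\gamma$ for all large $n$. The $h_n$ also have a common lower bound. So some $\varphi\in C_b(\X)$ satisfies $\varphi(z')=\gamma$ and eventually $\varphi\le h_n$. By (A2), the lower limit is at least $\gamma-I(z')=\ell-\eta$.
\end{proof}

\begin{theorem}\label{regular}
Assume {\rm(A)--(C)}. The max-plus equilibrium is unique if and only if the model is regular. In that case the following hold.

{\rm(1)} The limit equilibria are exactly the Borel selections $\pi$ of $(\bar M_t)$. All of them satisfy $Q_{\tau,t}(\cdot\,;\pi)=\bar Q_{\tau,t}$.

{\rm(2)} Every asymptotic equilibrium satisfies $Q^n_{\tau,t}\to\bar Q_{\tau,t}$ locally uniformly and $w(V^n_t,\bar V_t)\to0$.

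{\rm(3)} In {\rm(2)}, $\pi^n_t(x)$ converges to the element of $\bar M_t(x)$ whenever this set is a singleton. Every pointwise limit $\pi$ of a subsequence is a limit equilibrium, and $J^n_{\tau,t}\to J_{\tau,t}(\cdot\,;\pi)$ pointwise along that subsequence.
\end{theorem}

\begin{proof}
Assume regularity, and let $K$ be a max-plus equilibrium that agrees with $\bar K$ after date $t$. Then $K_t=\infty$ outside $\Gr\bar M_t$, and each set $\{x\}\times\bar M_t(x)$ contains a zero of $K_t$. By \eqref{R}, these zeros are dense in $\Gr\bar M_t$. Lower semicontinuity gives $K_t=\bar K_t$, so $K=\bar K$ by induction.

Conversely, let $B\times W$ violate \eqref{R} at date $t$. Changing $\bar K_t$ to $\infty$ on $B\times W$ gives a different max-plus rule. Keep the later rules, and construct the earlier ones as in Theorem \ref{exist}(2). This is a second max-plus equilibrium.

For (1), suppose that $\pi_s$ is a selection of $\bar M_s$ for $s>t$. Lemma \ref{regcosts} with $\pi^n=\pi$ gives $Q_{\tau,t}(\cdot\,;\pi)=\bar Q_{\tau,t}$. So optimality at date $t$ means that $\pi_t$ is a selection of $\bar M_t$.

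For (2), apply Lemmas \ref{regcosts} and \ref{step} alternately, from $t=T$ down to $t=1$. This also gives \eqref{cluster}. Together with moderation, (1) and \eqref{rec}, it implies (3).
\end{proof}

We next show that regularity is typical. Let $\iota:\U\to\R^k$ be a bounded continuous injection. One exists whenever $\U\subset\R^k$, and for bounded $\U$ we may take $\iota(u)=u$. Fix real weights $\omega_{\tau,t}$ with $\omega_{t,t}=1$. For $\theta=(a_t,b_t)_{t\le T}\in(\R^k\times\R)^T$, put
\begin{equation}\label{pert}
f^\theta_{\tau,t}(x,u)=f_{\tau,t}(x,u)+\omega_{\tau,t}\big(a_t\cdot\iota(u)+b_t|\iota(u)|^2\big).
\end{equation}
If the weights are the discount factors of a discounted model, the perturbed model has the same discounting. The perturbation is bounded, so it preserves (B). It also preserves (C), with $\kappa(2\lambda)$ as a bound for the new $\kappa(\lambda)$.

\begin{theorem}\label{generic}
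Assume {\rm(A)--(C)}, let $\iota$ be as above, and let $\nu$ be a $\sigma$-finite Borel measure on $\X$. For Lebesgue-almost every $\theta$, the model \eqref{pert} is regular and each $\bar M_t(x)$ is a singleton for $\nu$-almost every $x$.

For such $\theta$, the limit equilibrium is unique up to $\nu$-null sets. The policies of every asymptotic equilibrium converge to it $\nu$-almost everywhere, and the values converge in $w$.
\end{theorem}

\begin{proof}
\emph{Measurability.} Put $\Gamma_t=\bar Q_{t,t}-\bar V_t\ge0$. With $L$ running through a compact exhaustion of $\X\times\U$, we have, for $t<T$,
\[
\bar Q_{\tau,t}(x,u)=f^\theta_{\tau,t}(x,u)+\sup_L\inf_{j\in\mathbb N}\max_{(z,v)\in L}\big[\bar Q_{\tau,t+1}(z,v)-I_t(z;x,u)-j\Gamma_{t+1}(z,v)\big].
\]
Extrema of continuous functions can be computed on countable dense sets. By backward induction, $\bar Q_{\tau,t}$ and $\Gamma_t$ are therefore Borel in $\theta$. For closed $W\subset\U$, the function $\min_W\Gamma_t(x,\cdot)$ is continuous in $x$ and Borel in $\theta$, hence jointly Borel. (It is $\infty$ if $W$ is empty.) It vanishes exactly when $\bar M_t(x)$ meets $W$.

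\emph{Null sets.} Fix $t$, a compact $B\subset\X$, $y\in\R^k$ and $r>0$. Let $N_t(B,y,r)$ be the set of $\theta$ for which both of the following hold:
\begin{enumerate}
\item[(a)] $\bar M_t(x)$ meets $\{|\iota-y|\le r\}$ for some $x\in B$;
\item[(b)] $\bar M_t(x)$ meets $\{|\iota-y|\ge2r\}$ for every $x\in B$.
\end{enumerate}
This set is Borel by the first step. Let $e_{t,y}$ be the direction that changes $(a_t,b_t)$ by $(-2y,1)$ and fixes the other parameters. The costs after date $t$ do not depend on $(a_t,b_t)$. So passing from $\theta$ to $\theta+se_{t,y}$ adds $s(|\iota(u)-y|^2-|y|^2)$ to $\bar Q_{t,t}(x,u)$.

Suppose that (a) holds at $\theta$, with state $x$ and minimizer $v$. Let $s>0$, and let $u$ be a minimizer at $x$ for $\theta+se_{t,y}$. Adding the two optimality inequalities gives $|\iota(u)-y|\le|\iota(v)-y|\le r$. So (b) fails at $\theta+se_{t,y}$. Each line in direction $e_{t,y}$ thus meets $N_t(B,y,r)$ at most once, and this set is null.

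\emph{Regularity.} Let $B$ run through a countable family of compact sets whose closed members contain a neighbourhood base at each point. Let $y$ and $r$ be rational, and take $\theta$ outside all the resulting null sets. Suppose that $(x,v)\in\Gr\bar M_t$ lies in an open rectangle $B'\times W$. Choose $B$ in the family with $x\in B\subset B'$.

The set $L=\bar M_t(B)$ is compact, and $\iota(v)\notin\iota(L\setminus W)$. So there are rational $y,r$ with $|\iota(v)-y|\le r$ and $L\cap\{|\iota-y|<2r\}\subset W$. Then (a) holds, so (b) fails. This gives $x'\in B$ with $\bar M_t(x')\subset W$, and proves \eqref{R}.

\emph{Singletons.} The set $\bar M_t(x)$ has more than one point exactly when $\theta\in N_t(\{x\},y,r)$ for some rational $y,r$. The pairs $(x,\theta)$ with this property form a Borel set whose section at each $x$ is null. Fubini's theorem gives the claim. The remaining statements follow from Theorem \ref{regular}.
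\end{proof}

\subsection{Rate of Convergence}

For a locally Lipschitz $D:\R^d\to\R$, a point $x$ is \emph{Clarke critical} if
\[
\limsup_{x'\to x,\ s\downarrow0}\frac{D(x'+se)-D(x')}s\ge0\qquad\text{for all }e\in\R^d.
\]
We use the Sard theorem of Bolte, Daniilidis, Lewis and Shiota \cite{BDLS}: a locally Lipschitz semialgebraic function takes only finitely many values on its Clarke critical points.

\begin{theorem}\label{rate}
Assume {\rm(A)--(D)}, with $\X=\R^d$, $m$ Lebesgue measure, $\U\subset\R^k$ finite and $\iota(u)=u$. Let $f_{\tau,t}$, $g_\tau$ and $I_t$ be finite, locally Lipschitz and semialgebraic. Suppose that $\e\log p^\e_t+I_t=O(\e\log(1/\e))$ locally uniformly.

Then, for almost every $\theta$, every sequence of $\e_n$-equilibria of \eqref{pert} with $\e_n\to0^+$ satisfies
\[
|Q^n_{\tau,t}-\bar Q_{\tau,t}|+|V^n_t-\bar V_t|=O\big(\e_n\log(1/\e_n)\big)\qquad\text{locally uniformly}.
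\]
\end{theorem}

\begin{proof}
By the Tarski--Seidenberg theorem, $\bar Q_{\tau,t}$ is semialgebraic in $(x,\theta)$. By Lemma \ref{trunc}, it is locally Lipschitz in $x$. For $v\in\U$ put
\[
D_{t,v}(x)=\max_{u\ne v}\frac{\bar Q_{t,t}(x,v)-\bar Q_{t,t}(x,u)}{|u-v|^2}.
\]
(If $\U$ is a singleton, put $D_{t,v}=-1$; no exceptional $\theta$ is then needed.) Passing to $\theta+se_{t,v}$ subtracts $s$ from $D_{t,v}$. The set of $\theta$ for which $D_{t,v}$ has a Clarke critical zero is semialgebraic. By the Sard theorem, it meets each line in direction $e_{t,v}$ in a finite set, so it is null. Fix $\theta$ outside all these sets.

Near each of its zeros, $D_{t,v}$ now decreases at a positive rate in some fixed direction. Covering the zeros in a compact set by finitely many such neighbourhoods gives the following property.

\begin{quote}
(P) For every compact $C'$ and $c_1>0$ there is $c_2$ such that, for small $\rho$, each $z\in C'$ with $D_{t,v}(z)\le c_1\rho$ is within $c_2\rho$ of a point $z'$ with $D_{t,v}(z')\le-c_1\rho$.
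\end{quote}

Put $\rho=\e_n\log(1/\e_n)$. Let $(x,u)$ range over a compact set; all constants below are uniform in $(x,u)$. Write $h_n=J^n_{\tau,t+1}$, $I=I_t(\cdot\,;x,u)$ and $\ell=\Lambda^0_t(x,u;\bar\Theta_{\tau,t+1})$. Take $C'$ from Lemma \ref{trunc} for both $(h_n)$ and $\bar\Theta_{\tau,t+1}$. We claim that
\begin{equation}\label{two}
\begin{aligned}
h_n-I&\le\ell+O(\rho)&&\text{on }C',\\
h_n-I&\ge\ell-O(\rho)&&\text{on some ball of radius }\rho\text{ within distance }1\text{ of }C'.
\end{aligned}
\end{equation}
Since $\e_n\log\rho^d=O(\rho)$, integrating these bounds gives $\Lambda^{\e_n}_t(x,u;h_n)=\ell+O(\rho)$. This is the estimate for $Q^n_{\tau,t}$, and minimizing over $u$ gives the one for $V^n_t$.

For $t=T$, \eqref{two} follows from the local Lipschitz continuity of $g_\tau-I$. Let $t<T$, and assume the estimate at date $t+1$. If $c_1$ is large enough, then for large $n$ and all points within distance $1$ of $C'$:
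\begin{itemize}
\item $\pi^n_{t+1}(z)=v$ implies $D_{t+1,v}(z)\le c_1\rho$;
\item $D_{t+1,v}(z')\le-c_1\rho$ implies that $\bar M_{t+1}(z')=\{v\}$ and that $\pi^n_{t+1}=v$ on the ball $B(z',\rho)$.
\end{itemize}
For $z\in C'$, apply (P) with $v=\pi^n_{t+1}(z)$. This gives
\[
h_n(z)-I(z)\le\bar Q_{\tau,t+1}(z',v)-I(z')+O(\rho)\le\ell+O(\rho).
\]
Next, $\ell$ is attained at some $(z,v)\in\Gr\bar M_{t+1}$ with $z\in C'$. Here $D_{t+1,v}(z)\le0$, so (P) gives a point $z'$. The second bound in \eqref{two} holds on $B(z',\rho)$.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}

In this section the $\xi_t$ are independent standard Gaussian vectors.

\begin{example}[Gaussian noise]\label{ex:gauss}
Let $\X=\R^d$, let $\U$ be compact, and let
\[
X_{t+1}=\beta_t(X_t,u)+\sqrt\e\,\sigma_t(X_t,u)\,\xi_t.
\]
Suppose that $\beta_t$ and $\sigma_t$ are continuous, $|\beta_t|\le c(1+|x|)$, and $\sigma_t$ is bounded and invertible. Let the costs be continuous, bounded below, and $o(|x|^2)$ uniformly in $u$.

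With $\cV=1+|x|^2$, we have $\Lambda^*_t(\cdot\,;\lambda)\le2\lambda|\beta_t|^2+c'$ for small $\lambda$. This gives (A1) and (C), and (B) is clear. With $I_t=\frac12|\sigma_t^{-1}(z-\beta_t)|^2$,
\[
\e\log p^\e_t+I_t=-\tfrac d2\,\e\log(2\pi\e)-\e\log|\det\sigma_t|.
\]
This gives (D). Laplace's method gives (A2), and Scheff\'e's lemma gives (A3).

The order in Theorem \ref{rate} is attained in this class. Take $d=1$, $T=2$, $\U=\{0,1\}$, $X_{t+1}=\sqrt\e\,\xi_t$, $g_\tau=0$, and
\[
f_{1,1}=0,\qquad f_{1,2}=u,\qquad f_{2,2}=|x-2u|.
\]
For every small $\theta$, player 2 uses action $1$ on a half-line $(c,\infty)$, and $f^\theta_{1,2}=hu$, where $c$ and $h$ are close to $1$. Thus $V^\e_1$ is a constant plus $\e\log\big(1+(e^{h/\e}-1)\PP(\sqrt\e\,\xi_1>c)\big)$. The Gaussian tail estimate gives
\[
V^\e_1-\bar V_1=-\tfrac12\e\log(1/\e)+O(\e).
\]
\end{example}

\begin{example}[The countable-state conclusion fails on $\R$]\label{ex:fail}
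Let $\X=\R$, $\U=\{-1,0,1\}$ and $T=2$. With $u$ the current action, let
\[
X_2=2u+\sqrt\e\,\xi_1,\qquad X_3=u^2-1+\sqrt\e\,\xi_2.
\]
Let $g_1=0$. Let $g_2$ be bounded and smooth, zero on $(-\infty,1]$, with $0<g_2(z)\le z-1$ for $z>1$. Put
\[
f_{2,2}=u\tanh x,\qquad f_{1,2}=1-u^2,
\]
\[
f_{1,1}(x,0)=0,\qquad f_{1,1}(x,1)=1+\tanh x,\qquad f_{1,1}(x,-1)=3.
\]
Assumptions (A)--(D) hold by Example \ref{ex:gauss}.

\emph{Limit equilibria.} We have $\Lambda^0_2(\cdot\,;g_2)=0$, so $\pi_2(x)=-\operatorname{sign}x$ for $x\ne0$. Hence $f_{1,2}(X_2,\pi_2(X_2))=0$ almost surely. Every limit equilibrium therefore has $\pi_1\equiv0$ and $V_1\equiv0$.

\emph{The $\e$-equilibria.} For $j=0,1$ put $E_j=\E\big[e^{g_2(\sqrt\e\xi_2-j)/\e}-1\big]$. Then
\[
E_j\le(2\pi\e)^{-1/2}\int_0^\infty e^{(y-(y+1+j)^2/2)/\e}\,dy\le e^{-(1+j)^2/(2\e)}.
\]
Restricting the expectation to $\sqrt\e\,\xi_2-j-1\in[\eta,2\eta]$ and letting $\eta\downarrow0$ gives a matching lower bound. So $\e\log E_j\to-(1+j)^2/2$.

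For player 2, action $0$ lowers the terminal term by $\Delta_\e=\e\log\frac{1+E_0}{1+E_1}$. For small $\e$ this is positive, and $\e\log\Delta_\e\to-1/2$. Up to two endpoints, player 2 uses action $0$ exactly on $\{|\tanh x|<\Delta_\e\}$. Consequently
\[
Q^\e_{1,1}(x,u)-f_{1,1}(x,u)=\e\log\Big(1+(e^{1/\e}-1)\,\PP(|\tanh X_2|<\Delta_\e)\Big)\to\big(\tfrac12-2u^2\big)^+.
\]
Thus $V^\e_1(x)\to\min\{\frac12,1+\tanh x\}>0$ for every $x$. The policies converge at every state, except possibly at one state at date 1. The limit uses action $1$ at date 1 wherever $1+\tanh x<\frac12$.

So no pointwise limit of $\e$-equilibria is a limit equilibrium, and the values do not converge to the equilibrium value. The limit in Theorem \ref{main} has $K_2(0,0)=\frac12$.

A small perturbation \eqref{pert} with $b_1=b_2=0$ moves the tie to $\tanh x=-a_2$ and leaves $\Delta_\e$ unchanged. Then $\lim V^\e_1(0)$ stays near $\frac12$, while the equilibrium value stays near $0$. Hence the quadratic term cannot be dropped from Theorem \ref{generic}.
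\end{example}

\begin{example}[Infinite horizon]\label{ex:inf}
Let $\X=\R$, $\U=\{0,1\}$, $T=\infty$ and $X_{t+1}=2u+\sqrt\e\,\xi_t$. Take any numbers $|s_t|\le\frac14$, which play the role of the perturbation. Put
\[
\gamma_t(x)=\min\{10|x-2|,3\}-\tfrac12+s_t,\qquad f_{t,t}=u\gamma_t(x),\qquad f_{t,t+1}=u,
\]
and let all other costs vanish. If player $t+1$ uses action $1$ on a set $S$, then $Q^\e_{t,t}(x,u)=u\gamma_t(x)+L^\e_u(S)$, where
\[
L^\e_u(S)=\e\log\big(1+(e^{1/\e}-1)\,\PP(2u+\sqrt\e\,\xi_t\in S)\big)\in[0,1].
\]

In a limit equilibrium, $S$ agrees almost everywhere with $\{\gamma_{t+1}<c\}$ for some $|c|\le1$. So $S$ is either null or, up to a null set, an interval centred at $2$ of radius less than $\frac15$. In these two cases $(L^\e_0,L^\e_1)$ tends to $(0,0)$ and to $(0,1)$ respectively.

On the other hand, let $K_t(\cdot,0)=0$ and $K_{t+1}(2,1)=\frac12+s_t$ for $t\ge1$, and let all other values be $\infty$. Then
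\[
Q^K_{t,t}(x,0)=0,\qquad Q^K_{t,t}(x,1)=\gamma_t(x)+\tfrac12-s_t=\min\{10|x-2|,3\}.
\]
So $K$ is a max-plus equilibrium, and by Corollary \ref{infinite} it is a limit of asymptotic equilibria. Since $\frac12-s_t\notin\{0,1\}$, its costs are not those of any limit equilibrium. This holds for every choice of $(s_t)$, so Theorem \ref{generic} does not extend to $T=\infty$.

If $s_t\equiv s$, these costs are limits of the costs of exact stationary $\e$-equilibria. Write $S_c=\{\gamma_t<c\}$. Using action $1$ on $S_c$ at all dates is an $\e$-equilibrium when
\[
c=L^\e_0(S_c)-L^\e_1(S_c).
\]
The right side is continuous in $c\le1$ and vanishes at $c=s-\frac12<0$. At $c=s-\frac12+\eta>-1$ it tends to $-1$, for each small $\eta>0$. So there are solutions $c_\e\to s-\frac12$, and along them $(L^\e_0,L^\e_1)\to(0,\frac12-s)$.

The limit problem has no stationary equilibrium at all. The best reply to a null set $S$ uses action $1$ on an interval, and the best reply to such an interval never uses action $1$.
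\end{example}

\section{Concluding Remarks}\label{sec:end}

For models satisfying (A)--(D) with a nonatomic reference measure, the small-noise limits of asymptotic equilibria are exactly the max-plus equilibria. This answers the question of \cite{Mei} for nondegenerate MDPs on $\R^d$ such as those of Example \ref{ex:gauss}. Ordinary equilibria describe the limit on discrete spaces, and for almost every perturbation \eqref{pert} when the horizon is finite. With an infinite horizon, they can fail to do so for all small perturbations of that form.

Two restrictions remain. The continuity of $I_t$ excludes degenerate Gaussian noise, and we do not treat continuous time. Also, Theorem \ref{main}(2) concerns asymptotic equilibria. We do not characterize the limits of exact $\e$-equilibria, which by Example \ref{ex:fail} can depend on exponentially small cost differences.

\end{document}
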